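# Differentiable Castaing Representations by Exposed Trajectories: The Brownian Threshold and Applications to Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F(t,x)$ be a bounded continuous multifunction with compact, possibly nonconvex images in $\mathbb R^n$, Lipschitz in $x$. At each time we select the velocity in $F(t,x)$ that maximizes a random linear form $P_t$. If $P$ has an independent Brownian component, this discontinuous rule generates a Sobolev flow. Independent Brownian motions yield a Castaing representation of the relaxed solution set. Our main theorem says that these selections are Lipschitz-continuous and Hadamard differentiable with respect to the support function of $F$, with a linear derivative, along perturbations that are uniformly Lipschitz in $x$. Both properties hold in $L^q$-mean over bounded sets of initial points and noise paths. The roughness of Brownian motion is the threshold. For $n\ge3$, every process with a fixed nonzero starting point and right-continuous paths of finite variation of some order below two fails to give uniqueness for some Lipschitz $F$. As an application, we obtain a central limit theorem for systems steered by solutions of stochastic programs with Lipschitz data and prices having a Brownian component. No convexity, uniqueness or growth condition is imposed on the programs.

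**Keywords:** Castaing representation, Steiner point, exposed point, differential inclusion, regularization by noise, stochastic programs, delta-method

## 1 Introduction

A Castaing representation of a multifunction is a countable family of measurable selections whose values are dense in every image. For statistical purposes one wants selections that depend on the data in a Lipschitz and differentiable way, because the delta-method then applies to them. Dentcheva [11] constructed such representations from the generalized Steiner points

$$\mathrm{St}_\theta(C)=\int\nabla_p\sigma(p,C)\,\theta(p)\,dp=-\int\sigma(p,C)\,\nabla\theta(p)\,dp. \tag{1}$$

Here $\sigma(\cdot,C)$ is the support function of a convex compact set, and $\theta$ is a smooth probability density, which we take with compact support. The exposed point $\nabla_p\sigma(p,C)$ is a discontinuous function of $C$. Its average is regular because the derivative can be moved to the density.

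This method has two limitations. An average of points of $C$ need not lie in $C$ unless $C$ is convex. Also, before it is applied to a solution set, that set must be shown to be regular. For this reason the delta-theorem for recourse problems in [11] uses polyhedral constraints and a strongly convex, twice differentiable recourse function. Optimal *values* are stable under much weaker assumptions [19].

We replace the average over directions by an average over time. Given a multifunction $F$ and a random path $P$, consider

$$\dot x(t)\in\operatorname{argmax}\{\langle P_t,v\rangle:\ v\in\operatorname{co}F(t,x(t))\}. \tag{2}$$

More generally, we treat $\dot x\in\partial_pH(t,x,P_t)$, where $H$ is continuous, convex and Lipschitz in $p$, and Lipschitz in $x$. This covers optimal value functions of nonconvex programs. The question is whether the trajectory inherits the regularity of $H$, and which noise is needed for that.

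Suppose that $P$ is a nonzero multiple of a Brownian motion plus an independent continuous process. We first show that the inclusion generates a Sobolev flow. In case (2) the velocities are exposed points, so they belong to $F$ itself, and independent Brownian motions give a Castaing representation of the relaxed solution set (Section 3). The main results are the following.

1. The trajectory is a Lipschitz-continuous and Hadamard differentiable function of $H$, with a linear derivative (Theorems 4.1 and 4.3). This holds at every $H$, for perturbations with uniformly bounded Lipschitz constants, in $L^q$-mean over bounded sets of initial points and noise paths.

2. Let $n\ge3$, and let $P$ start at a fixed nonzero point and have right-continuous paths of finite $\beta$-variation with $\beta<2$. Then there is a Lipschitz $F$ for which (2) almost surely has two solutions with the same initial point (Theorem 5.1). For fractional Brownian motion started in this way, the theory holds exactly when the Hurst index is at most $1/2$.

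3. Suppose that the velocity is chosen at each time by a stochastic program with Lipschitz data, whose price vector has a Brownian component. Then the sample average approximation of the trajectory satisfies a central limit theorem with rate $N^{-1/2}$, in the $L^q$ spaces just mentioned (Theorem 6.2).

Selections of solution sets that are continuous in the initial point go back to Cellina [7]. Bressan [2] and Bressan and Crasta [4] constructed selections of $F$, and of its extreme points, that generate continuous flows. The inclusion (2) is due to Bressan, who proved that all its solutions are extremal for a residual set of paths [3] and proposed using Brownian directions. Colombo and Goncharov [8] obtained results on this program for certain planar multifunctions and for multifunctions independent of the state. Bressan and Staicu [5] constructed probability measures on extremal solutions. To our knowledge, these works give neither differentiability with respect to $F$ nor a threshold for the noise. Our Brownian motion lives in $\mathbb R^n$ rather than on the sphere.

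For equations with *additive* noise, uniqueness for almost every path is Davie's theorem [10]. See [18] for Sobolev flows, [6] for fractional noise, and Hess-Childs and Rowan [13] for sharpness. In that setting, smoothing in the noise variable also smooths in the state. In (2) it does not: the Steiner points of $F(t,x)$ are in general only Lipschitz in $x$, however smooth the density is.

We overcome this with Lemma 2.3, a substitute for (1) along a trajectory. It uses the forward and backward martingales of Lyons and Zheng [17] and of Föllmer, Protter and Shiryaev [12], which Shaposhnikov [20] applied to Davie's estimate. In our case the state is adapted to the past when its initial point is fixed, and to the future when its terminal point is fixed. The two descriptions differ by the Jacobian of the flow, and the lemma itself controls that Jacobian.

## 2 Exposed Points in Random Directions

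We fix $T>0$. The closed Euclidean ball of radius $R$ about the origin is $B_R$, the Hausdorff distance is $d_{\mathrm H}$, and $\mathcal C=C([0,T];\mathbb R^n)$.

**Definition 2.1** *A process $P$ in $\mathbb R^n$ has a Brownian component if $P=Y+\vartheta W$, where $\vartheta>0$, $W$ is a standard Brownian motion, and $Y$ is a continuous process independent of $W$.*

Except in Section 5, $P$ is such a process, and the $\sigma$-algebra is the completion of the one generated by $(Y,W)$. We put $\Omega_\rho=\{\sup_t|P_t|\le\rho\}$.

**Definition 2.2** *The class $\mathcal H(L,M)$ consists of the continuous functions $H:[0,T]\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ that are convex in the last variable and satisfy*

$$|H(t,x,p)-H(t,y,p)|\le L(1+|p|)|x-y|,\qquad |H(t,x,p)-H(t,x,p')|\le M|p-p'|.$$

*We write $\|H-H'\|=\sup|H-H'|/(1+|p|)$.*

We study the absolutely continuous solutions of

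$$\dot x(t)\in\partial_pH(t,x(t),P_t)\quad\text{for almost all }t. \tag{3}$$

All of them are $M$-Lipschitz.

A multifunction $F$ is called *admissible* if it is $d_{\mathrm H}$-continuous, has nonempty compact images in some ball $B_M$, and is $L$-Lipschitz in $x$ for some $L$. Then $H_F(t,x,p)=\sigma(p,F(t,x))$ belongs to $\mathcal H(L,M)$, inclusion (3) becomes (2), and

$$\|H_F-H_{F'}\|\le\sup_{t,x}d_{\mathrm H}(F(t,x),F'(t,x)).$$

If $\partial_pH_F(t,x,p)$ is a singleton, its element is an exposed point of $\operatorname{co}F(t,x)$ and hence lies in $F(t,x)$.

Replacing $P$ by $P/\vartheta$ and $H(t,x,p)$ by $H(t,x,\vartheta p)/\vartheta$ does not change (3). We therefore take $\vartheta=1$ in the lemmas and proofs. Constants may depend on $n$, $T$ and $\vartheta$ without mention.

A function is called *smooth* if its derivatives of all orders in the variables other than $t$ exist and are jointly continuous. Mollifying $H\in\mathcal H(L,M)$ in $(x,p)$ with radius $\eta\le1$ gives a smooth element of $\mathcal H(2L,M)$ at distance at most $(L+M)\eta$ from $H$.

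The first lemma concerns a general random flow. Let $\mathcal Z$ be $\mathbb R^d$ or $\mathbb R^d\times S^{d-1}$, and put $\mathbf m=\Pr\otimes\operatorname{vol}$ on $\Omega\times\mathcal Z$. Let $f(t,z,p)$ be a smooth vector field on $\mathcal Z$ such that $\dot z=f(t,z,P_t)$ generates, for every path, diffeomorphisms $z\mapsto z_t$ of $\mathcal Z$, $0\le t\le T$. Denote their Jacobians by $J_t$. For a smooth function $g(t,z,p)$ with values in $\mathbb R^n$, put $g_t=g(t,z_t,P_t)$ and

$$A=\sup_t\Big|\int_0^t(\operatorname{div}_pg)(s,z_s,P_s)\,ds\Big|,\qquad V=\int_0^T|g_t|^2dt,\qquad S=\int_0^T|g_t|\frac{|W_t|}t\,dt.$$

**Lemma 2.3** *For all Borel sets $E_0,E_1\subseteq\mathcal Z$ and all $a,b,v>0$,*

$$\mathbf m\{z\in E_0,\ z_T\in E_1,\ J_T\ge1/b,\ V<v,\ A>3a+S\}\le2(\operatorname{vol}E_0+b\operatorname{vol}E_1)\,e^{-a^2/(2v)}.$$

No derivative of $f$ or $g$ enters the right-hand side.

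**Proof:** Put $h=2^{-k}T$, $t_i=ih$, and

$$\Delta_i=W_{t_{i+1}}-W_{t_i},\qquad U_i=\Delta_i-\frac h{t_{i+1}}W_{t_{i+1}},$$

$$g_i^-=g(t_i,z_{t_i},Y_{t_i}+W_{t_i}),\qquad g_i^+=g(t_i,z_{t_{i+1}},Y_{t_i}+W_{t_{i+1}}).$$

For every $l$,

$$\sum_{i<l}\langle g_i^+-g_i^-,\Delta_i\rangle=-\sum_{i<l}\langle g_i^-,\Delta_i\rangle+\sum_{i<l}\langle g_i^+,U_i\rangle+\sum_{i<l}\frac h{t_{i+1}}\langle g_i^+,W_{t_{i+1}}\rangle. \tag{4}$$

Almost surely $W$ is Hölder-continuous of order $1/3$, and $\sum_{t_i<t}\Delta_i\Delta_i^\top\to tI$ for every dyadic $t$. Fix such a path and any $z$. The curve $z_t$ is Lipschitz, so, uniformly in $i$,

$$g_i^+-g_i^-=D_pg(t_i,z_{t_i},P_{t_i})\Delta_i+O(h)+o(|\Delta_i|).$$

Hence, for a fixed dyadic time $t_l=t$, the left side of (4) converges to $\int_0^t\operatorname{div}_pg\,ds$. The last sum in (4) is bounded in absolute value by a Riemann sum that converges to $S$, since its integrand is dominated by $Ct^{-2/3}$. Also $h\sum_i|g_i^\pm|^2\to V$.

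Consequently, if $V<v$ and $A>3a+S$, then for every large $k$ one of the following holds:

$$\max_l\Big|\sum_{i<l}\langle g_i^-,\Delta_i\rangle\Big|\ge a\quad\text{and}\quad h\sum_i|g_i^-|^2\le v, \tag{5}$$

$$\max_l\Big|\sum_{i\ge l}\langle g_i^+,U_i\rangle\Big|\ge a\quad\text{and}\quad h\sum_i|g_i^+|^2\le v. \tag{6}$$

Here we used that a sum over $i<l$ is a difference of two sums of the kind in (6).

Fix the initial point $z$. Then $g_i^-$ is measurable with respect to $Y$ and $(W_s)_{s\le t_i}$. Thus

$$\exp\Big(\pm\lambda\sum_{i<l}\langle g_i^-,\Delta_i\rangle-\frac{\lambda^2h}2\sum_{i<l}|g_i^-|^2\Big)$$

are positive martingales in $l$. The maximal inequality with $\lambda=a/v$ bounds the probability of (5) by $2e^{-a^2/(2v)}$.

Now fix the terminal point $z'=z_T$ instead. Solving the equation backward shows that $g_i^+$ is measurable with respect to $\mathcal G_{i+1}=\sigma(Y,W_s:s\ge t_{i+1})$. The Gaussian vector $U_i$ is uncorrelated with $W_s$ for $s\ge t_{i+1}$, so it is independent of $\mathcal G_{i+1}$. It is $\mathcal G_i$-measurable and has covariance at most $hI$. The corresponding exponentials are therefore supermartingales as $l$ decreases, and (6) has probability at most $2e^{-a^2/(2v)}$.

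Integrate the first bound over $z\in E_0$ and the second over $z'\in E_1$. For each path, $dz=dz'/J_T\le b\,dz'$ on $\{J_T\ge1/b\}$. Fatou's lemma, as $k\to\infty$, completes the proof. $\square$

We shall often use $\Theta=\int_0^T|W_t|\,dt/t$. Minkowski's inequality gives $\|\Theta\|_{L^k}\le C\sqrt k$ for $k\ge1$, whence

$$\Pr(\Theta\ge s)\le Ce^{-cs^2}. \tag{7}$$

The second lemma says that $P$ spends little time near directions with a large subdifferential. Put

$$d_h(t,y)=\operatorname{diam}\bigcup_{|x-y|\le Mh}\partial_pH(t,x,P_t).$$

This function is upper semicontinuous in $t$.

**Lemma 2.4** *Let $H\in\mathcal H(L,M)$. Almost surely, for every $R$ there is a finite $C$ such that*

$$\int_Id_h(t,y)\,dt\le Ch^{6/5}$$

*for all $y\in B_R$ and all dyadic intervals $I\subseteq[0,T]$ of sufficiently small length $h$.*

**Proof:** Put $\lambda=h^{3/4}$ and, for the coordinate vectors $e_i$,

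$$\delta_i(t,y,p)=\lambda^{-1}\big[H(t,y,p+\lambda e_i)+H(t,y,p-\lambda e_i)-2H(t,y,p)\big]\ge0.$$

As in (1), we move one difference to the density. For a Gaussian density $\theta$ with covariance $(t-s)I$ this gives

$$\int\delta_i\,\theta\,dp\le M\|\theta-\theta(\cdot+\lambda e_i)\|_{L^1}\le M\lambda(t-s)^{-1/2}.$$

This bounds the conditional expectation of $\delta_i(t,y,P_t)$ given $Y$ and $(W_r)_{r\le s}$. Ordering the time variables and conditioning successively, we get

$$\mathbb E\Big(\int_I\delta_i(t,y,P_t)\,dt\Big)^l\le l!\,(2M\lambda\sqrt h)^l=l!\,(2Mh^{5/4})^l.$$

The integral therefore exceeds $h^{6/5}$ with probability at most $C_lh^{l/20}$. There are $O(h^{-n-1})$ choices of $i$, $I$ and $y\in h\mathbb Z^n\cap B_{R+1}$. Take $l>20(n+1)$. By the Borel–Cantelli lemma, almost surely all these integrals are at most $h^{6/5}$ for small dyadic $h$.

Given $y\in B_R$, let $y'$ be a nearest grid point. Let $v,v'$ belong to the union that defines $d_h(t,y)$. Apply the subgradient inequality to $v$ at $P_t+\lambda e_i$ and to $v'$ at $P_t-\lambda e_i$, and replace the state by $y'$ in both. This yields

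$$v_i-v_i'\le\delta_i(t,y',P_t)+Ch/\lambda,$$

where $C$ depends on $\sup_t|P_t|$. Exchange $v$ and $v'$, sum over $i$, and integrate over $I$. Since $h^2/\lambda=h^{5/4}$, the assertion follows. $\square$

## 3 Flows and Castaing Representations

We begin with an estimate for smooth data, allowing one additional parameter. Let $d\in\{n,n+1\}$, and regard $\mathbb R^n$ as the span of the first $n$ coordinates of $\mathbb R^d$.

**Proposition 3.1** *Let $H(t,u,p)$, $u\in\mathbb R^d$, be smooth, with $|\nabla_pH|\le M$ and $|\nabla_uH|\le L(1+|p|)$. Let $\Phi_t$ be the flow of $\dot u=\nabla_pH(t,u,P_t)$, and put*

$$\Lambda(u)=\sup_t\max\{\|D\Phi_t(u)\|,\|D\Phi_t(u)^{-1}\|\}.$$

*Then, for all $\rho,R>0$ and $1\le q<\infty$,*

$$\mathbb E\Big[1_{\Omega_\rho}\int_{B_R}\Lambda(u)^q\,du\Big]\le C(L,M,\rho,R,q).$$

**Proof:** Write $D_t=D\Phi_t(u)$. The maps

$$(u,e)\mapsto(\Phi_t(u),e_t),\qquad e_t=D_te/|D_te|,$$

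form the flow of a smooth vector field on $\mathbb R^d\times S^{d-1}$. The map $e\mapsto e_t$ has Jacobian $\det D_t/|D_te|^d$, so

$$J_t=(\det D_t)^2/|D_te|^d.$$

Let $\pi$ be the projection onto $\mathbb R^n$. The variational equation and the symmetry of mixed derivatives give

$$\log\det D_t=\int_0^t\operatorname{div}_p(\pi\nabla_uH)\,ds,\qquad \log|D_te|=\int_0^t\operatorname{div}_p\big(\langle\nabla_uH,e_s\rangle\,\pi e_s\big)\,ds.$$

Thus each of $\log\det D_t$, $\log|D_te|$ and $\log J_t$ is an integral of the kind considered in Lemma 2.3. In each case $|g_t|\le\kappa:=(d+2)L(1+\rho)$ on $\Omega_\rho$.

Take $E_0=B_R\times S^{d-1}$, $E_1=B_{R+MT}\times S^{d-1}$ and $v=\kappa^2T+1$. Restrict $\mathbf m$ to $\Omega_\rho\times E_0$. There the terminal point lies in $E_1$, and we have $V<v$ and $S\le\kappa\Theta$. For $s\ge1$, use (7) and Lemma 2.3 with $a=s/6$ and $b=e^{s+1}$. For each of the three integrals we obtain

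$$\mathbf m\{A\ge s,\ J_T\ge e^{-s-1}\}\le C\Pr(\kappa\Theta\ge s/2)+Ce^{s}e^{-s^2/(72v)}\le Ce^{-cs^2}. \tag{8}$$

Apply this first to $\log J_t$. It gives $\mathbf m\{e^{-s-1}\le J_T\le e^{-s}\}\le Ce^{-cs^2}$. Summing over $s,s+1,\dots$, we find $\mathbf m\{J_T\le e^{-s}\}\le Ce^{-cs^2}$. Hence the condition on $J_T$ can be dropped from (8).

It follows that $\sup_t|D_te|$ and $\sup_t(\det D_t)^{-1}$ have bounded moments of every order. It remains to use

$$\|D\|^q\le C\int_{S^{d-1}}|De|^q\,de,\qquad \|D^{-1}\|\le\|D\|^{d-1}/|\det D|,$$

and Hölder's inequality. $\square$

The step from a Hölder flow to uniqueness in the next proof is van Kampen's argument, in the form used by Shaposhnikov [20].

**Theorem 3.2** *Let $H\in\mathcal H(L,M)$, and let $P$ have a Brownian component. Outside a null set, which may depend on $H$, the following statements hold.*

*(a) For every $(s,y)\in[0,T]\times\mathbb R^n$, inclusion (3) has exactly one solution $t\mapsto X_{s,t}(y)$ on $[0,T]$ with value $y$ at time $s$.*

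*(b) The maps $X_{s,t}$ are homeomorphisms, and $\sup_{s,t}\|X_{s,t}\|_{W^{1,q}(B_R)}<\infty$ for all finite $q$ and $R$.*

*(c) Along every solution, $\partial_pH(t,x(t),P_t)$ is a singleton for almost all $t$.*

**Proof:** Let $H^k$ be the mollification of radius $1/k$. Let $X^k_{s,t}$ be its flow, and $\Lambda_k$ the function of Proposition 3.1. The chain rule and the substitution $y=X^k_{0,s}(\xi)$ give

$$\sup_{s,t}\int_{B_R}\|DX^k_{s,t}(y)\|^q\,dy\le\int_{B_{R+MT}}\Lambda_k(\xi)^{2q+n}\,d\xi.$$

Fix $\rho$. Choose positive weights $c_{q,R}$, $q,R\in\mathbb N$, such that $N_k=\sum c_{q,R}\int_{B_R}\Lambda_k^q$ satisfies $\mathbb E[1_{\Omega_\rho}N_k]\le1$ for all $k$. By Fatou's lemma, $\liminf N_k<\infty$ almost surely on $\Omega_\rho$.

Fix such a path and a subsequence on which $N_k$ is bounded. By Morrey's inequality the maps $X^k_{s,t}$ are Hölder-continuous of every order below one on every ball, uniformly in $k,s,t$. They are Lipschitz in $t$, and the flow property gives equicontinuity in $s$. A further subsequence converges locally uniformly to maps $X_{s,t}$ with $X_{t,r}\circ X_{s,t}=X_{s,r}$ and $X_{s,s}=\mathrm{id}$. These maps satisfy (b).

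The curves $x^k(t)=X^k_{s,t}(y)$ satisfy

$$H^k(t,x^k,p)\ge H^k(t,x^k,P_t)+\langle\dot x^k,p-P_t\rangle\quad\text{for all }p.$$

Their derivatives converge weakly* in $L^\infty$. Integrating over time intervals and taking $p$ rational, we see that the limit curve solves (3).

Let $x$ be any solution, and consider the continuous function $\phi(t)=X_{t,0}(x(t))$. If $[s,t]$ is a dyadic interval of small length $h$, Lemma 2.4 gives

$$|x(t)-X_{s,t}(x(s))|\le\int_s^td_h(r,x(s))\,dr\le Ch^{6/5}.$$

Apply $X_{t,0}$, which is locally Hölder-continuous of order $9/10$ uniformly in $t$. We get $|\phi(t)-\phi(s)|\le Ch^{27/25}$. Therefore $\phi$ is constant, and (a) follows.

Finally, summing the estimate of Lemma 2.4 over a dyadic partition gives

$$\int_0^T\operatorname{diam}\partial_pH(t,x(t),P_t)\,dt\le Ch^{1/5}.$$

Letting $h\to0$ proves (c). The events $\Omega_\rho$, $\rho\in\mathbb N$, exhaust $\Omega$. $\square$

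We write $X(H,\xi)\in\mathcal C$ for the solution starting from $\xi$ at time zero, and $X(F,\xi)$ when $H=H_F$. Every limit point of $X(H^k,\xi)$ solves (3). Hence, almost surely, the whole sequence $X(H^k,\xi)$ converges to $X(H,\xi)$ for all $\xi$. In particular $X(H,\xi)$ is jointly measurable in $(\omega,\xi)$ and adapted to the completed filtration of $P$.

Let $\mathcal S_F(\xi)\subseteq\mathcal C$ be the closed set of solutions of $\dot x\in\operatorname{co}F(t,x)$, $x(0)=\xi$.

**Theorem 3.3** *Let $F$ be admissible, and let $X^1,X^2,\dots$ be the solutions of (2) for independent Brownian motions $P=W^1,W^2,\dots$. Almost surely,*

$$\mathcal S_F(\xi)=\operatorname{cl}\{X^k(F,\xi):k\in\mathbb N\}\quad\text{for all }\xi\in\mathbb R^n.$$

*The velocity of each $X^k(F,\xi)$ is almost everywhere an exposed point of $\operatorname{co}F$, and so belongs to $F$.*

**Proof:** The last assertion is Theorem 3.2(c). For the first we use extremal aiming [15]. Fix $\xi$ and $y\in\mathcal S_F(\xi)$. Let $x=X(F,\xi)$ for $P=W$, and put $z=y-x$. Take a uniform partition $(t_i)$ of mesh $h<1$, and consider the events

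$$E_i=\{|W_t-z(t_i)|\le h\ \text{ for all }t\in[t_i+h^2,t_{i+1}]\}.$$

Since $z$ is adapted and Wiener measure has full support, each $E_i$ has positive conditional probability given the past at time $t_i$. Hence $\bigcap_iE_i$ has positive probability.

On this event, $|W_t-z(t)|\le(1+2M)h$ on the indicated intervals. Moreover,

$$\langle W_t,\dot z\rangle\le\sigma(W_t,F(t,y))-\sigma(W_t,F(t,x))\le L|W_t||z|.$$

Thus $\langle z,\dot z\rangle\le L|z|^2+Ch$ on these intervals. The remaining times have measure $Th$, and there $\langle z,\dot z\rangle\le4M^2T$. Gronwall's inequality yields $\sup_t|z|^2\le Ch$. So $X(F,\xi)$ lies in any given neighborhood of $y$ with positive probability.

Choose countable bases of $\mathbb R^n$ and $\mathcal C$. Call a pair $(U,O)$ of basic sets *good* if, with positive probability, $X(F,\xi')\in O$ for all rational $\xi'\in U$. Almost surely every good pair is realized by some $X^k$.

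Suppose that a basic set $O$ meets $\mathcal S_F(\xi)$. By the preceding argument and the continuity of $X(F,\cdot)$, there is a good pair $(U,O)$ with $\xi\in U$. Then $X^k(F,\xi)\in\operatorname{cl}O$ for some $k$. This proves the density for all $\xi$ at once. $\square$

## 4 Regularity Properties of the Selections

We now vary the data and keep the noise fixed. Given $\rho,R>0$ and $1\le q<\infty$, we regard $X(H)$ as an element of the separable Banach space

$$\mathcal E=L^q(\Omega_\rho\times B_R;\mathcal C).$$

**Theorem 4.1** *Let $P$ have a Brownian component. For all $H,H'\in\mathcal H(L,M)$,*

$$\|X(H)-X(H')\|_{\mathcal E}\le C\|H-H'\|, \tag{9}$$

*where $C=C(L,M,\rho,R,q)$. For every $\gamma\in(0,1)$ we also have, with $C$ depending additionally on $\gamma$,*

$$\Big\|\sup_{\xi\in B_R}\|X(H,\xi)-X(H',\xi)\|_{\mathcal C}\Big\|_{L^q(\Omega_\rho)}\le C\|H-H'\|^\gamma. \tag{10}$$

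**Proof:** By mollification and Fatou's lemma we may assume that $H$ and $H'$ are smooth. Put $\varepsilon=\|H-H'\|$. The trajectories differ by at most $2MT$, so we may assume $0<\varepsilon\le1$. Proposition 3.1 applies, with $u=(x,\lambda)$ and with constants independent of $\varepsilon$, to

$$\tilde H(t,x,\lambda,p)=H(t,x,p)+\sin^2\Big(\frac{\pi\lambda}{2\varepsilon}\Big)\big(H'-H\big)(t,x,p).$$

The parameter $\lambda$ is constant along the flow. The trajectory from $(\xi,k\varepsilon)$ is $X(H,\xi)$ for even $k$ and $X(H',\xi)$ for odd $k$. Hence, for every $k$,

$$\|X(H,\xi)-X(H',\xi)\|_{\mathcal C}\le\int_{k\varepsilon}^{(k+1)\varepsilon}\Lambda(\xi,\lambda)\,d\lambda.$$

Averaging over $0\le k<\lfloor1/\varepsilon\rfloor$ bounds the left side by $2\varepsilon\int_0^1\Lambda(\xi,\lambda)\,d\lambda$. This proves (9).

For $q'>n+1$, Morrey's inequality in the variables $(\xi,\lambda)$ bounds the supremum in (10) by $C\varepsilon^{1-(n+1)/q'}\|\Lambda\|_{L^{q'}(B_{R+1})}$. Take $q'\ge q$ large. $\square$

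For smooth data, the derivative $Z$ of the trajectory in a direction $G$ solves

$$\dot Z=\nabla_p\big(\langle\nabla_xH,Z\rangle+G\big)(t,X_t,P_t),\qquad Z(0)=0.$$

In our setting $\nabla_xH$ and $G$ are only locally bounded and measurable, so the coefficients of this equation are distributions. The derivative exists nevertheless.

**Definition 4.2** *A sequence $(H_j,\varepsilon_j)$ with $0<\varepsilon_j\to0$ approaches $H$ in the direction $G$ if all $H_j$ belong to one class $\mathcal H(L',M')$, if $\sup_j\|H_j-H\|/\varepsilon_j<\infty$, and if $(H_j-H)/\varepsilon_j\to G$ Lebesgue almost everywhere. We denote by $\mathcal T_H$ the linear span of all such $G$, taken modulo null functions.*

**Theorem 4.3** *Let $P$ have a Brownian component, and let $H\in\mathcal H(L,M)$. There is a linear operator $D_H:\mathcal T_H\to\mathcal E$ such that*

$$\frac{X(H_j)-X(H)}{\varepsilon_j}\longrightarrow D_HG\quad\text{in }\mathcal E$$

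*whenever $(H_j,\varepsilon_j)$ approaches $H$ in the direction $G$.*

The proof adds the difference quotients to the state, as Le Bris and Lions do for Sobolev vector fields [16]. It then uses a logarithmic functional in the manner of Crippa and De Lellis [9].

**Proof:** Let $(H^i_j,\varepsilon^i_j)$ approach $H$ in the direction $G^i$, $i=1,\dots,r$, and suppose that $\sum_ic_iG^i=0$. We claim that

$$\sum_{i=1}^rc_i\,\frac{X(H^i_j)-X(H)}{\varepsilon^i_j}\longrightarrow0\quad\text{in }\mathcal E. \tag{11}$$

Applied to two subsequences of one sequence, (11) shows that the difference quotients are Cauchy. It then shows that their limit depends only on $G$ and respects all linear relations. Thus (11) implies the theorem.

By (9) with exponent $2q$, it suffices to prove (11) in measure. Enlarging $L$ and $M$, we assume that all the functions $H^i_j$ and $H$, and their mollifications, lie in $\mathcal H(L,M)$. We also assume $\varepsilon^i_j\le1$.

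*Step 1: Reduction to smooth data.* Replace each $H^i_j$ by a mollification at distance $o(\min_l\varepsilon^l_j)$. Let $H^0_j$ be a mollification of $H$ with the same accuracy. By (9), it suffices to show that $\sum_ic_iZ^i_j\to0$ in measure, where

$$Z^i_j=\big(X(H^i_j)-X(H^0_j)\big)/\varepsilon^i_j.$$

Choose Borel representatives of $\nabla_xH$ and $G^i$ such that, everywhere,

$$|\nabla_xH|\le L(1+|p|),\qquad |G^i|\le C(1+|p|),\qquad \sum_ic_iG^i=0.$$

Define

$$K^i_j(t,x,z,p)=\frac{H^i_j(t,x+\varepsilon^i_jz,p)-H^0_j(t,x,p)}{\varepsilon^i_j},\qquad e^i_j=\big|K^i_j-\langle\nabla_xH,z\rangle-G^i\big|.$$

The functions $e^i_j$ are locally bounded, uniformly in $j$. They tend to zero in $L^1_{\rm loc}(dt\,dx\,dz\,dp)$. To see this, let $G^i_j$ be the quotient of Definition 4.2 before mollification. Up to a locally uniform error $o(1)$,

$$K^i_j=G^i_j(t,x+\varepsilon^i_jz,p)+\frac{H(t,x+\varepsilon^i_jz,p)-H(t,x,p)}{\varepsilon^i_j}.$$

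The first term tends to $G^i$ by bounded convergence and the continuity of translations in $L^1_{\rm loc}$. The second tends to $\langle\nabla_xH,z\rangle$ by Rademacher's theorem.

*Step 2: An enlarged flow.* On $\mathbb R^{n(r+1)}$ consider the smooth system

$$\dot x=\nabla_pH^0_j(t,x,P_t),\qquad \dot z^i=\nabla_pK^i_j(t,x,z^i,P_t),\quad i=1,\dots,r.$$

Its solution from $(\xi,\zeta^1,\dots,\zeta^r)$ is

$$x=X(H^0_j,\xi),\qquad z^i=\big(X(H^i_j,\xi+\varepsilon^i_j\zeta^i)-x\big)/\varepsilon^i_j.$$

The system is triangular. Its Jacobian $J_t$ is the product of the Jacobians of the $r+1$ original flows, taken at $\xi$ and at the points $\xi+\varepsilon^i_j\zeta^i$.

Fix $\delta\in(0,1)$ and put $E_0=B_R\times B_\delta^r$. Let $\nu$ be the restriction of $\mathbf m$ to $\Omega_\rho\times E_0$, divided by $(\operatorname{vol}B_\delta)^r$. If $\Lambda^i_j$ is the function of Proposition 3.1 for $H^i_j$, then

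$$\|z^i-Z^i_j\|_{\mathcal C}\le\delta\int_0^1\Lambda^i_j(\xi+s\varepsilon^i_j\zeta^i)\,ds.$$

Together with (9), this gives

$$\int\|z^i-Z^i_j\|_{\mathcal C}\,d\nu\le C\delta,\qquad \int\|z^i\|_{\mathcal C}\,d\nu\le C, \tag{12}$$

with $C$ independent of $j$ and $\delta$.

Fix $\eta>0$. By (12), Proposition 3.1 and Markov's inequality, there is $b\ge1$, independent of $j$ and $\delta$, such that the complement of

$$\Gamma_j=\Big\{\max_i\|z^i\|_{\mathcal C}\le b,\ \ \inf_tJ_t\ge1/b\Big\}$$

has $\nu$-measure at most $\eta$. On $\Gamma_j$ the solution stays in $E_1=B_{R+MT}\times B_b^r$.

*Step 3: The error along the flow.* Put $e_j(t)=\sum_i|c_i|\,e^i_j(t,x_t,z^i_t,P_t)$. A change of variables for each path and each time yields

$$\int_{\Gamma_j}\int_0^Te_j\,dt\,d\nu\le\frac b{(\operatorname{vol}B_\delta)^r}\sum_i|c_i|\int_0^T\mathbb E\Big[1_{\Omega_\rho}\int_{E_1}e^i_j(t,x,z^i,P_t)\,dx\,dz\Big]dt.$$

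The image of $dt\otimes\Pr$ under $(t,\omega)\mapsto(t,P_t)$ is a finite absolutely continuous measure. By Step 1 the right side therefore tends to zero, for fixed $\delta$.

On $\Gamma_j$ the functions $e_j$ are uniformly bounded, and $|W_t|/t$ is integrable with respect to $dt\otimes\nu$. Consequently,

$$1_{\Gamma_j}\int_0^T\Big(e_j(t)^2+e_j(t)\frac{|W_t|}t\Big)dt\longrightarrow0\quad\text{in }L^1(\nu). \tag{13}$$

*Step 4: The logarithmic estimate.* Put

$$y=\sum_ic_iz^i,\qquad K=\sum_ic_iK^i_j(t,x,z^i,p),\qquad g=\frac{K\,y}{\delta^2+|y|^2}.$$

Along the flow we have $\dot y=\nabla_pK$. Hence

$$\frac12\log\frac{\delta^2+|y_t|^2}{\delta^2+|y_0|^2}=\int_0^t\operatorname{div}_pg\,ds. \tag{14}$$

Let $\kappa=L(1+\rho)$. Because $\sum c_iG^i=0$, on $\Omega_\rho$ we have $|K|\le\kappa|y_t|+e_j(t)$ along the flow. So $|g_t|\le\kappa+e_j(t)/\delta$. By (13),

$$V<v:=2\kappa^2T+1\quad\text{and}\quad S\le\kappa\Theta+1$$

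on $\Gamma_j$, apart from a set whose $\nu$-measure tends to zero as $j\to\infty$. The number $v$ does not depend on $\delta$.

Apply Lemma 2.3 with $a=\frac18\log(1/\delta)$. We obtain

$$\limsup_j\nu\{A>4a\}\le\eta+C\Pr(\kappa\Theta+1>a)+C_b\,\delta^{-nr}\exp\Big(-\frac{\log^2(1/\delta)}{128v}\Big).$$

The last two terms tend to zero with $\delta$.

If $A\le4a$, then (14) and $|y_0|\le C\delta$ give $\|y\|_{\mathcal C}\le C\sqrt\delta$. By (12), $y$ differs from $\sum_ic_iZ^i_j$ by at most $\sqrt\delta$, outside a set of measure $C\sqrt\delta$. The sum $\sum_ic_iZ^i_j$ depends neither on $\delta$ nor on the $\zeta^i$. Letting $j\to\infty$, then $\delta\to0$, and finally $\eta\to0$, we conclude that it tends to zero in measure on $\Omega_\rho\times B_R$. $\square$

**Corollary 4.4** *Let $F_\lambda$ be admissible multifunctions with common constants $L,M$, where $\lambda$ ranges over a normed space. Suppose that $\sup_{t,x}d_{\mathrm H}(F_\lambda(t,x),F_0(t,x))\le C\|\lambda\|$. Suppose also that $\lambda\mapsto\sigma(p,F_\lambda(t,x))$ is Hadamard directionally differentiable at $0$ for almost all $(t,x,p)$. Then every selection of Theorem 3.3, regarded as a map $\lambda\mapsto X^k(F_\lambda)\in\mathcal E$, is Hadamard directionally differentiable at $0$.*

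**Proof:** If $\lambda_j\to\lambda$ and $\varepsilon_j\downarrow0$, the support functions of $F_{\varepsilon_j\lambda_j}$ approach $H_{F_0}$ in a direction that depends only on $\lambda$. Apply Theorem 4.3. $\square$

**Example 4.5** Let $n=1$, $P=W$ and $H_\lambda(p)=\max\{0,p-\lambda\}$. The selected velocity jumps from $0$ to $1$ at $p=\lambda$. The trajectory is $\xi+\int_0^t1_{\{W_s>\lambda\}}ds$, and its derivative in $\lambda$ is minus the Brownian local time at level $\lambda$.

**Remark 4.6** Differentiability can fail at an individual initial point. Let $H_\varepsilon=p(f(x)+\varepsilon)$, where $f$ is bounded and Lipschitz, and $f(x)=x\sin\log\log(1/|x|)$ near zero. For $\xi=0$ the difference quotient solves $\dot z=1+f(\varepsilon z)/\varepsilon$, $z(0)=0$. For each $c\in[-1,1]$ it converges, along a suitable sequence $\varepsilon\to0$, to the solution of $\dot z=1+cz$.

## 5 Directions Smoother than Brownian Motion

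A path $w$ has finite $\beta$-variation if the sums $\sum|w(t_{i+1})-w(t_i)|^\beta$ are bounded over all partitions. Brownian paths have finite $\beta$-variation for every $\beta>2$. We show that no order below two is sufficient, even for uniqueness.

The construction separates trajectories by alternating shears with random coefficients on shrinking scales. This is a known device in the study of rough flows, and the result is an analogue of the nonuniqueness theorem for additive noise in [13]. The additional requirement here is that the shears arise from exposed points of a Lipschitz multifunction.

**Theorem 5.1** *Let $n\ge3$. Let $P$ be a right-continuous process in $\mathbb R^n$ with deterministic initial value $p_0\ne0$. Suppose that almost every path has finite $\beta$-variation for some $\beta<2$. Then there is a bounded multifunction $F$ with convex compact images, Lipschitz in $(t,x)$, such that (2) almost surely has at least two solutions with $x(0)=0$. If $n\ge4$, then $F$ can be chosen independent of $t$.*

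**Proof:** Choose orthonormal coordinates in which $p_0=|p_0|e_3$.

*Step 1: Planar sets.* For $\varphi\in C^2[-1,1]$ with $\varphi''>0$, put

$$C(\varphi)=\operatorname{co}\{(\varphi'(u),\varphi(u)-u\varphi'(u)):\ |u|\le1\}\subseteq\mathbb R^2.$$

The inner product of the displayed point with $(p_1,p_2)$ has derivative $\varphi''(u)(p_1-p_2u)$. If $p_2>0$ and $|p_1|\le p_2$, its unique maximizer is $u=p_1/p_2$, and the maximum is $p_2\varphi(p_1/p_2)$. In all other cases the maximum is attained at an endpoint. Comparing support functions, we obtain

$$d_{\mathrm H}(C(\varphi),C(\tilde\varphi))\le\|\varphi-\tilde\varphi\|_\infty\quad\text{if }\varphi=\tilde\varphi\text{ near }\pm1. \tag{15}$$

*Step 2: A random multifunction.* For $k\ge1$ put

$$t_k=T/k,\qquad T_k=t_k-t_{k+1},\qquad N_k=4\lceil4^kk^{-12}\rceil,\qquad \tau_k=T_k/N_k.$$

We call $[t_{k+1},t_k]$ stage $k$, and divide it into $N_k$ blocks of length $\tau_k$ with midpoints $s_{k,r}$. On stage $k$ let $a(t)$ be the distance from $t$ to the ends of the stage. Let $i(k)\in\{1,2\}$ have the parity of $k$, and put $j(k)=3-i(k)$. Thus $i(k)=j(k-1)$.

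Put $\eta(s)=\max\{0,1-|s|\}$. Let $\chi$ be a smooth function supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Let $A_{k,r,m}$ and $B_{k,r,m}$, $m\in\mathbb Z$, be independent and uniform on $[-1,1]$. For $t$ in stage $k$ and $y\in\mathbb R$, define

$$\varphi_{t,y}(u)=\frac{u^2}2+c\,4^{-k}\chi(u)\sum_{r,m}\eta\Big(\frac{2(t-s_{k,r})}{\tau_k}\Big)\eta(4^ky-m)\big[A_{k,r,m}\cos(2^ku)+B_{k,r,m}\sin(2^ku)\big].$$

The products of the two factors $\eta$ have sum at most one. Hence a small constant $c>0$ ensures $\frac12\le\varphi_{t,y}''\le\frac32$ for all values of the coefficients. Set $F(0,x)=\{0\}$ and, on stage $k$,

$$F(t,x)=a(t)\big\{v_1e_{i(k)}+v_2e_3:\ (v_1,v_2)\in C(\varphi_{t,x_{j(k)}})\big\}.$$

The sets $C(\varphi_{t,y})$ are uniformly bounded. Within stage $k$,

$$\|\varphi_{t,y}-\varphi_{t',y'}\|_\infty\le C\big(|y-y'|+4^{-k}\tau_k^{-1}|t-t'|\big),$$

and $a(t)4^{-k}\tau_k^{-1}\le4^{-k}N_k\le8$. By (15), $F$ is Lipschitz on each stage with a constant independent of $k$. It equals $\{0\}$ at the ends of the stages. So it is bounded and Lipschitz on $[0,T]\times\mathbb R^n$.

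*Step 3: One stage.* Fix a path $w$ of $P$ with finite $\beta$-variation, $\beta<2$. In this step probabilities refer to the coefficients. For large $k$, on $[0,t_k]$ we have

$$w_3\ge|p_0|/2,\qquad |w_1|,|w_2|\le w_3/2. \tag{16}$$

Write $i=i(k)$, $j=j(k)$ and $u=w_i/w_3$. On stage $k$ the right side of (2) is a singleton, which depends continuously on $x_j$ and on no other coordinate. In particular,

$$\dot x_j=0,\qquad \dot x_i=a(t)\,\varphi'_{t,x_j}(u(t)).$$

Consider two solutions $x,y$ whose values at time $t_{k+1}$ are fixed. We claim that, for large $k$,

$$|x_j(t_{k+1})-y_j(t_{k+1})|\ge2\cdot4^{-k}\quad\Longrightarrow\quad\Pr\big(|x_i(t_k)-y_i(t_k)|<2\cdot4^{-(k-1)}\big)\le Ck^{-2}. \tag{17}$$

Choose $m$ with $|4^kx_j-m|\le\frac12$. Then $\eta(4^kx_j-m)\ge\frac12$ and $\eta(4^ky_j-m)=0$. Condition on all coefficients except $A_{k,r,m}$ and $B_{k,r,m}$, $1\le r\le N_k$. The difference $x_i(t_k)-y_i(t_k)$ is an affine function of these variables. The factors of $B_{k,r,m}$ and $A_{k,r,m}$ are the real and imaginary parts of

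$$\gamma_r=c\,2^{-k}\eta(4^kx_j-m)\int a(t)\,\eta\Big(\frac{2(t-s_{k,r})}{\tau_k}\Big)e^{-\mathrm i2^ku(t)}\,dt.$$

By (16), the ratios $w_1/w_3$ and $w_2/w_3$ have finite $\beta$-variation near zero. Hence the oscillation of $u$ exceeds $2^{-k}$ on at most $C_w2^{\beta k}$ blocks. Since $\beta<2$, this number is at most $N_k/4$ for large $k$.

Thus at least $N_k/4$ blocks lie in the middle half of the stage and have oscillation at most $2^{-k}$. On each of them $a\ge T_k/4$, and the phase stays within distance one of a constant. As $\cos1>\frac12$, these blocks satisfy $|\gamma_r|\ge c\,2^{-k}T_k\tau_k/32$. Therefore

$$\Big(\sum_r|\gamma_r|^2\Big)^{1/2}\ge c'\,2^{-k}T_k^2N_k^{-1/2}\ge c''k^24^{-k}.$$

By Ball's theorem [1], a linear combination of independent uniform variables on $[-1,1]$ with coefficient vector $b$ has density at most $1/|b|$. The exceptional interval in (17) has length $16\cdot4^{-k}$. This proves (17).

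*Step 4: Infinitely many stages.* Fix a large $l$, and let $N>l$. Start two solutions $x^N,y^N$ at time $t_{N+1}$ from $0$ and $2\cdot4^{-N}e_{j(N)}$. Their values at time $t_{k+1}$ depend only on the coefficients of stages with index greater than $k$. Since $i(k)=j(k-1)$, we may apply (17) successively for $k=N,N-1,\dots,l$. The event

$$E_{N,l}=\{|x^N(t_l)-y^N(t_l)|\ge2\cdot4^{-(l-1)}\}$$

therefore has probability at least $1-C/l$. The same bound holds for $\limsup_NE_{N,l}$.

On the latter event, extend $x^N,y^N$ by constants to $[0,t_{N+1}]$. Among the $N$ for which $E_{N,l}$ holds, take a subsequence along which both curves converge uniformly on $[0,t_l]$. The limits are Lipschitz, start at zero, and differ at $t_l$. They solve (2) on every stage with $k\ge l$, by the continuity noted in Step 3. They extend to $[0,T]$: on each remaining stage the coordinate $x_{j(k)}$ is constant, and we integrate a measurable selection of the right side of (2).

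Include condition (16) on $[0,t_l]$ in the definition of $E_{N,l}$. Then $\bigcup_l\limsup_NE_{N,l}$ is jointly measurable in the path and the coefficients. It has probability one for almost every fixed path. By Fubini's theorem, some fixed choice of coefficients works for almost all paths.

For $n\ge4$, extend $F$ by $\{0\}$ outside $[0,T]$ and take $\tilde F(x)=F(x_4,x)+e_4$. Solutions starting at zero satisfy $x_4(t)=t$, so the same conclusion holds. $\square$

**Corollary 5.2** *Let $n\ge3$ and $P=p_0+B^\alpha$, where $p_0\ne0$ and the coordinates of $B^\alpha$ are independent fractional Brownian motions of Hurst index $\alpha\in(0,1)$.*

*(a) If $\alpha\le1/2$, then $P$ can be realized with a Brownian component. Theorems 3.2, 4.1 and 4.3 then apply to every admissible $F$.*

*(b) If $\alpha>1/2$, then uniqueness for (2) fails almost surely for some admissible $F$.*

**Proof:** In case (b) the paths have finite $\beta$-variation for $1/\alpha<\beta<2$, and Theorem 5.1 applies.

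In case (a) consider one coordinate and a step function $f$ on $[0,T]$. Its Fourier transform satisfies $|\hat f|^2\le T\|f\|_2^2$ and $\int|\hat f|^2=2\pi\|f\|_2^2$. Discarding the frequencies $|s|\le1/T$ in the spectral formula, we get

$$\operatorname{Var}\int f\,dB^\alpha=c_\alpha\int|\hat f(s)|^2|s|^{1-2\alpha}ds\ge c_\alpha T^{2\alpha-1}(2\pi-2)\|f\|_2^2=:\vartheta^2\|f\|_2^2.$$

So the covariance of $B^\alpha$ minus $\vartheta^2\min\{s,t\}$ is the covariance of a centered Gaussian process $Y$. Its increments have variance at most $|t-s|^{2\alpha}$, so it has a continuous version. For an independent Brownian motion $W$, the process $Y+\vartheta W$ has the law of $B^\alpha$. $\square$

We do not know the threshold for $n\le2$.

## 6 Asymptotic Behavior of Solutions of Stochastic Programs

Consider a system with state $x$, for instance a vector of stocks. At time $t$ a price vector $P_t$ is observed, and the rate $v=\dot x$ is chosen by solving

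$$\max\{\langle P_t,v\rangle-Q(x,v):\ v\in F(t,x)\}. \tag{18}$$

The function $Q$ is an expected cost, which may include recourse costs. Each decision solves the program of its own instant; we do not optimize over the whole horizon. We assume that $P$ has a Brownian component and that $F$ is admissible. The images of $F$ may be finite sets.

Fix $R$ and put $\mathcal K=B_{R+MT}\times B_M$. Let $Q$ be Lipschitz on $\mathcal K$, and extend it to all $x$ by projecting $x$ onto $B_{R+MT}$. Trajectories starting in $B_R$ do not leave that ball. Denote the optimal value and the solution set of (18) at the price $p$ by $H_Q(t,x,p)$ and $\psi_Q(t,x,p)$. Then

$$H_Q\in\mathcal H\big(L+(1+L)\operatorname{Lip}Q,\ M\big),\qquad \partial_pH_Q=\operatorname{co}\psi_Q,\qquad \|H_Q-H_{Q'}\|\le\|Q-Q'\|_\infty.$$

By Theorem 3.2(a) and (c), the inclusion $\dot x\in\psi_Q(t,x,P_t)$ almost surely has exactly one solution from each initial point. We write $X(Q)=X(H_Q)\in\mathcal E$.

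**Proposition 6.1** *On each set of functions with uniformly bounded Lipschitz constants, the map $Q\mapsto X(Q)$ is Lipschitz-continuous from the supremum norm to $\mathcal E$. For every Lipschitz $Q$ there is a bounded linear operator $\mathcal D_Q:C(\mathcal K)\to\mathcal E$ such that*

$$\frac{X(Q_j)-X(Q)}{\varepsilon_j}\longrightarrow\mathcal D_Q\gamma$$

*whenever $0<\varepsilon_j\to0$, $\sup_j\operatorname{Lip}Q_j<\infty$, and $(Q_j-Q)/\varepsilon_j\to\gamma$ in $C(\mathcal K)$.*

**Proof:** The first statement is (9). For the second, put $\gamma_j=(Q_j-Q)/\varepsilon_j$, and extend $\gamma_j$ and $\gamma$ in the same way as $Q$.

A convex function is differentiable almost everywhere. Hence $\psi_Q(t,x,p)$ is a singleton $\{v\}$ for almost all $(t,x,p)$. At such a point choose $v_j\in\psi_{Q_j}(t,x,p)$. By compactness $v_j\to v$, and optimality gives

$$-\gamma_j(x,v)\le\frac{H_{Q_j}(t,x,p)-H_Q(t,x,p)}{\varepsilon_j}\le-\gamma_j(x,v_j).$$

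Thus $(H_{Q_j},\varepsilon_j)$ approaches $H_Q$ in the direction $G_\gamma(t,x,p)=-\gamma(x,v(t,x,p))$. This direction is linear in $\gamma$.

Every $\gamma\in C(\mathcal K)$ occurs in this way: take Lipschitz functions $\gamma_j\to\gamma$ and numbers $\varepsilon_j\to0$ with $\varepsilon_j\operatorname{Lip}\gamma_j\le1$. So Theorem 4.3 proves the assertion with $\mathcal D_Q\gamma=D_{H_Q}G_\gamma$. Applying (9) to this particular sequence gives $\|\mathcal D_Q\gamma\|_{\mathcal E}\le C\|\gamma\|_\infty$. $\square$

Now let $Q_\mu(x,v)=\int c(x,v,\zeta)\,\mu(d\zeta)$, where $c$ is measurable. Given an independent sample $\zeta_1,\zeta_2,\dots$ from $\mu$, independent of $P$, put

$$Q_N=\frac1N\sum_{i=1}^Nc(\cdot,\cdot,\zeta_i).$$

**Theorem 6.2** *Let $F$ be admissible, and let $P$ have a Brownian component. Suppose that $c(\cdot,\cdot,\zeta)$ is $\kappa(\zeta)$-Lipschitz on $\mathcal K$, where $\kappa\in L^2(\mu)$, and that $c(x_0,v_0,\cdot)\in L^2(\mu)$ for some $(x_0,v_0)\in\mathcal K$. Then, for all $\rho>0$ and $1\le q<\infty$,*

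$$\sqrt N\,\big(X(Q_N)-X(Q_\mu)\big)\xrightarrow{\ D\ }\mathcal D_{Q_\mu}\mathbb G\quad\text{in }L^q(\Omega_\rho\times B_R;\mathcal C).$$

*Here $\mathbb G$ is the centered Gaussian element of $C(\mathcal K)$ with the covariance of $c(\cdot,\cdot,\zeta_1)$. In particular, the limit is centered Gaussian.*

**Proof:** The theorem of Jain and Marcus [14] gives the central limit theorem in $C(\mathcal K)$ for square integrable random functions with a square integrable Lipschitz constant. Thus $\sqrt N(Q_N-Q_\mu)\to\mathbb G$ in distribution.

By the law of large numbers, $Q_N$ belongs to $\mathcal L=\{Q:\operatorname{Lip}Q\le\int\kappa\,d\mu+1\}$ with probability tending to one. On the complementary event we may replace $Q_N$ by $Q_\mu$.

By Proposition 6.1, the restriction of $X$ to $\mathcal L$ is continuous, and it is Hadamard differentiable at $Q_\mu$ with the bounded linear derivative $\mathcal D_{Q_\mu}$. The delta-method [21, Theorem 3.9.4] states that such a map carries a weak limit of the normalized errors to its image under the derivative. This is the assertion. $\square$

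The theorem covers costs of the form

$$c(x,v,\zeta)=c_0(x,v)+\min\{\langle d,y\rangle:\ Dy=\zeta-Av-Bx,\ y\ge0\},$$

with $c_0$ Lipschitz, under complete recourse, dual feasibility and a finite second moment of $\mu$. The measure $\mu$ may be discrete.

We close by comparing this with the static results. For solution sets, [11] assumes a central limit formula in a $C^{1,1}$ norm, together with strong convexity and polyhedral constraints. Sample averages of linear recourse functions are piecewise linear and in general do not belong to that space. For optimal values, convergence in the supremum norm is enough, but the limit need not be Gaussian when the solution is not unique [19].

Theorem 6.2 does not contain these results, because it concerns trajectories under moving prices. For such trajectories, it shows that the usual conditions on the cost for a limit theorem on optimal values already give a Gaussian limit for the accumulated optimal decisions.
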